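# How Fast Can a Risk Envelope Be Certified? Sharp Rates for Halfspace Pruning in Risk-sensitive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspace pruning infers a coherent risk measure from optimal actions by shrinking a set that is guaranteed to contain the expert's risk envelope. We determine how fast this set shrinks, and how fast any set with the same guarantee can shrink. Consider a full-dimensional polytopic envelope on $L$ outcomes, an expert with $m$ control inputs, and $D$ demonstrations at sufficiently rich random states. The Hausdorff error of one pruning pass, in which each cut is tightened by the earlier ones, has exact order $D^{-1/(L-2-m)}$ for $m\le L-4$, $(\log D)^2/D$ for $m=L-3$, and $D^{-2}$ for $m=L-2$. For $m\ge L-1$ it vanishes after finitely many demonstrations. No guaranteed outer approximation has a better rate, except at $m=L-3$, where the optimum is $(\log D)/D$. We also show that the product-variable relaxation for unknown costs recovers both the cost and the envelope. Its polynomial rate is that of the known-cost problem with one control fewer, whatever the number of features.

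## 1 Introduction

Suppose that a robot must act for a person whose attitude towards risk it has learned by observation. It should never judge a gamble to be safer than that person would, even in a task unlike those it has seen. If the person uses a coherent risk measure, i.e., a worst-case expectation over a set of distributions called the *risk envelope* (Artzner et al., 1999), the robot therefore needs an *outer* approximation of that set.

Majumdar et al. (2017) and Singh et al. (2018) construct one by converting each demonstration into a halfspace that contains the envelope. Singh et al. prove that, for strictly convex costs, the limit of their algorithm reproduces the expert's actions. They observe fast convergence numerically, but give no rate and no guarantee that the envelope itself is recovered.

Their example has five controls and three outcomes, so the first-order conditions reveal the expert's worst-case distribution outright. A driver has about two controls and may face many more outcomes. An action then reveals only a flat on which that distribution lies. This raises the question studied here: *how does the number of controls govern the speed at which the envelope can be certified?*

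The answer rests on two effects. First, a risk-averse expert hedges, which places the worst-case distribution on a $j$-dimensional face with positive probability exactly when $j\le m$. Second, each cut shortens the flats of later demonstrations, so accuracy gained on small faces propagates to larger ones.

*Statement of contributions:* Our main result is the following table of exact orders, in probability, of the Hausdorff error for a full-dimensional polytope. "Feedback" means that each cut is computed over the current approximation, as in Remark 2 of Singh et al. (2018). The column without feedback assumes that the envelope lies in the interior of the simplex.

| Controls | Pruning without feedback | Pruning with feedback | Best guaranteed outer set |
|---|---|---|---|
| $m\ge L-1$ | eventually $0$ | eventually $0$ | eventually $0$ |
| $m=L-2$ | $D^{-1/2}$ | $D^{-2}$ | $D^{-2}$ |
| $m=L-3$ | $D^{-1/4}$ | $(\log D)^2/D$ | $(\log D)/D$ |
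| $m=L-2-q,\ q\ge2$ | $D^{-1/(2q+2)}$ | $D^{-1/q}$ | $D^{-1/q}$ |

Both the upper and the lower bounds hold for every instance satisfying our assumptions. Second, we treat envelopes of lower dimension. This covers risk-neutral experts and gives a recovery guarantee for unknown costs. Third, we show that the polynomial rates are entirely the price of the guarantee: an uncertified estimator finds the envelope exactly after finitely many demonstrations, even with a single control.

*Related Work:* Bounding a preference by all the models that rationalize the data goes back to Afriat (1967) and Varian (1982). For risk measures, Delage and Li (2018) compute the worst case consistent with pairwise comparisons, and Li (2021) imputes a convex risk function from optimal decisions by convex programming. Proposition 1 below is a variant of these ideas. Chambers et al. (2021) prove consistency and rates for preferences recovered from binary choices, and Liu et al. (2026) identify a distortion riskmetric among finitely many candidates.

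For objectives that are linear in finitely many parameters, Fatemi et al. (2026) give tight bounds of order $1/D$ on the probability of mispredicting an action. Sakaue (2026) and Gupta et al. (2026) obtain optimal online regret. These results concern prediction in parametric models and do not bound the size of a guaranteed outer set.

Hausdorff approximation by random polytopes is studied by Hug and Schneider (2014), Brunel (2019) and Prochno et al. (2024), among others. Our lower bound for $q\ge2$ is an empty-cap argument of the kind used there. In that literature the points or halfspaces are sampled independently. Here the offset of each halfspace depends on all earlier ones, which is the main difficulty. We know of no previous convergence rate for halfspace pruning.

## 2 Problem Formulation

### 2.1 Model of the Expert

Let $\Delta\subset\mathbb R^L$ be the probability simplex and $k=L-1\ge1$. Let $V=\{y:\mathbf 1^Ty=0\}$, and let $\pi$ be the orthogonal projection onto $V$. The envelope is a polytope $P\subsetneq\Delta$. The control set $U\subset\mathbb R^m$, $m\ge1$, is a compact box with nonempty interior. At state $x\in\mathbb R^n$ the expert plays
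$$u^*=\operatorname*{argmin}_{u\in U}\ \max_{v\in P}\ v^Tg(x,u).$$
States are i.i.d. with compact support $S$. The known cost vector $g$ is $C^2$ near $S\times U$, and $\nabla_u^2g_j\succ0$ there for every $j$. A demonstration is *saturated* if $u^*\in\partial U$.

Define the *jet* $\Psi(x,u)=(\pi g(x,u),\partial_ug(x,u))\in V\times\mathbb R^{L\times m}$. We make two richness assumptions throughout.

**A.1** For each fixed $u\in U$, the random vector $\Psi(x,u)$ has a density, bounded uniformly in $u$.

**A.2** There are $x_0$ and $u_0\in\operatorname{int}U$ such that $\Psi(x_0,u_0)=0$ and $\partial_x\Psi(x_0,u_0)$ is onto. Near $x_0$, the state law dominates a positive multiple of Lebesgue measure.

Assumption A.2 asks for one state at which a perfect hedge is optimal, and around which costs and marginal costs vary freely. Section 3.1.1 verifies both assumptions for linear-quadratic systems.

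### 2.2 Outer Approximations

Write $(y,J)=\Psi(x,u^*)$ and $M=\pi J$ for a demonstration, and let
$$\Lambda=\{v\in\operatorname{aff}\Delta:\ v^TJ(u-u^*)\ge0\ \text{ for all }u\in U\}.$$
Then $\Lambda\cap\Delta$ consists of the distributions under which $u^*$ minimizes expected cost. The $d$-th demonstration acts on compact convex sets $K$ that meet $\Lambda_d$ by
$$\mathrm{Cut}_d(K)=K\cap\Big\{v:\ y_d^Tv\le\max_{w\in\Lambda_d\cap K}y_d^Tw\Big\}.$$

*Pruning with feedback* sets $P_0=\Delta$ and $P_d=\mathrm{Cut}_d(P_{d-1})$. This is Algorithm 1 of Singh et al. (2018) with their Remark 2. *Pruning without feedback* maximizes over $\Lambda_d\cap\Delta$ instead, and we denote its output by $P_D^0$.

A compact convex set $Q\subseteq\Delta$ *explains* a demonstration if $u^*$ is optimal for the envelope $Q$. By the minimax theorem, this holds exactly when some maximizer of $y^Tv$ over $Q$ lies in $\Lambda$.

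**Proposition 1 (Best outer set).** *There is a largest envelope $P_D^*$ explaining the first $D$ demonstrations. It is fixed by each of the $D$ cuts, it is the union of all explaining polytopes, and $P\subseteq P_D^*\subseteq P_D\subseteq P_D^0$.*

*Proof.* Let $P_D^*$ be the closed convex hull of all explaining envelopes. Its risk measure is the supremum of theirs, so each observed action still minimizes it. Hence each $\Lambda_d$ contains a maximizer $v_d$ of $y_d$ over $P_D^*$, and $\mathrm{Cut}_d(P_D^*)=P_D^*$. For $w\in P_D^*$, the polytope $\operatorname{conv}\{w,v_1,\dots,v_D\}$ explains the data. The inclusions follow because cuts are monotone in $K$. ∎

Thus any rule that is guaranteed to contain the true envelope must output a superset of $P_D^*$.

*Goal:* Determine the Hausdorff distances $\varepsilon_D^*\le\varepsilon_D\le\varepsilon_D^0$ from $P$ to $P_D^*$, $P_D$ and $P_D^0$. Each is the largest overestimate of the risk of a cost vector $Z$ with $|\pi Z|=1$.

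## 3 Convergence Rates

### 3.1 Known Cost Function

Put
$$r=\min\{\dim P,\,L-2\},\qquad q=r-m,\qquad\kappa=L-2-r.$$
For full-dimensional $P$ we have $q=L-2-m$ and $\kappa=0$. Constants $c,C>0$ depend on the instance and may change between occurrences. We write $X_D=O_p(a_D)$ if for every $\gamma>0$ there is $C_\gamma$ with $\Pr(X_D\le C_\gamma a_D)\ge1-\gamma$ for all large $D$. The symbols $\Omega_p$ and $\Theta_p$ are defined analogously.

**Theorem 2 (Rates).**

1. *If $q\ge2$, then $\varepsilon_D$ and $\varepsilon_D^*$ are $\Theta_p(D^{-1/q})$.*
2. *If $q=1$, then $\varepsilon_D=\Omega_p((\log D)^2/D)$ and $\varepsilon_D^*=\Omega_p((\log D)/D)$. Both bounds are tight if $\kappa=0$. In general, $\varepsilon_D=O_p((\log D)^{2+\kappa}/D)$.*
3. *If $q=0$, then $\varepsilon_D$ and $\varepsilon_D^*$ are $\Theta_p(D^{-2})$.*
4. *If $q<0$, then with probability at least $1-Ce^{-cD}$ we have $\varepsilon_D\le Ce^{-cD}$ and $\varepsilon_D^*=0$, and also $\varepsilon_D^0=0$ if $m\ge L-1$.*
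5. *If $q\ge0$ and $P\subset\operatorname{relint}\Delta$ is full-dimensional, then $\varepsilon_D^0=\Theta_p(D^{-1/(2q+2)})$.*

The proof is given in Appendices A–C. To see the mechanism, take a polygon and one control ($L=3$, $m=1$). Feedback locates the vertices exponentially fast. Some cut through a vertex then makes an angle of about $1/D$ with an adjacent edge. Some later demonstration has its worst case on that edge, about $1/D$ from the vertex. Its flat is trapped under the earlier cut, so it certifies the whole edge to within $D^{-2}$.

For $q\ge1$, the angle can only be reduced gradually. When $q\ge2$ the last reductions dominate the cost. When $q=1$, about $\log D$ scales contribute equally. A single pass must also meet these scales in the right order, which costs a second logarithm.

**Remark 1.** For $q=0$ and $q\ge2$, the proof exhibits a *nonrandom* polytope, at the stated distance from $P$, that produces the same $D$ demonstrations with probability close to one. These rates therefore cannot be improved by asking only that the output contain the envelope with probability $0.95$, uniformly over polytopes.

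#### 3.1.1 Example: Linear-Quadratic System

**Proposition 3.** *Let $g_j=x^TS_jx+2u^TT_jx+u^TR_ju$ with $S_j$ symmetric, $R_j\succ0$ and $0\in\operatorname{int}U$. Let $x$ be standard Gaussian conditioned on $|x|\le1$. Suppose that the $Lm$ rows of $T_1,\dots,T_L$ are independent, and that $S_\lambda=\sum_j\lambda_jS_j$ has at least $Lm+L$ negative eigenvalues for every nonzero $\lambda\in V$. Then A.1 and A.2 hold.*

*Proof.* On $W=\bigcap_j\ker T_j$, each $S_\lambda$ has at least $L$ negative and $L$ positive eigenvalues.

It suffices to prove A.1 for the unconditioned Gaussian. The matrix $\partial_ug$ is an invertible affine function of the component of $x$ orthogonal to $W$, so it has a bounded density. Condition on that component. For a standard normal $z$, we have $|\mathbb Ee^{i(az^2+bz)}|\le(1+4a^2)^{-1/4}$. By compactness of the unit sphere of $V$, the conditional characteristic function of $\pi g$ has modulus at most $(1+c|\lambda|^2)^{-L/2}$. This is integrable on $V$, which gives A.1.

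For A.2 we use the following fact (Agrachev and Sachkov, 2004, Chapter 20): a homogeneous quadratic map into $\mathbb R^k$ has a zero with surjective derivative if every nonzero combination of its components has negative index at least $k$. Apply it to $x\mapsto\pi(x^TS_jx)_j$ on $W$, scale the zero into the open unit ball, and take $u_0=0$. ∎

By homogeneity, when $U$ is large the cuts have the same law as for unconditioned Gaussian states and unconstrained controls.

The hypothesis is typical in high state dimension. Take $g_j=|u|^2+|A_jx+B_ju|^2$ with i.i.d. standard Gaussian entries, and let $n\to\infty$ with $L,m$ fixed. The rows of the $T_j=B_j^TA_j$ are almost surely independent. Uniformly over unit $\lambda\in V$, standard Wishart estimates show that $S_\lambda/n$ has bounded norm, trace $o(n)$ and squared Frobenius norm $n+o(n)$, with probability tending to one. It then has at least $cn$ negative eigenvalues.

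### 3.2 Unknown Cost Function

Now let $g_j=\sum_{h=1}^H\mathbf c_h\phi_h^{[j]}$, where $H\ge2$ and $\mathbf c$ is an unknown probability vector. Singh et al. (2018) prune in the product variables $z=v\mathbf c^T$, drop the rank constraint, and estimate $P$ and $\mathbf c$ from row and column sums. They note that recovery is not guaranteed.

**Corollary 4 (Joint recovery).** *Suppose that the array of $LH$ features satisfies the assumptions of Section 2.1. Then pruning with feedback in the product variables converges to $\{v\mathbf c^T:v\in P\}$ at the rates of Theorem 2(1)–(4), with $q=\dim P-m$ and $\kappa=LH-2-\dim P$. The upper bounds also hold for the recovered envelope and weights. If $P$ is full-dimensional and $\mathbf c>0$, the lower bounds also hold for the largest error among the recovered weights.*

*Proof.* The procedure is known-cost pruning with $LH$ outcomes and an envelope of dimension $\dim P\le LH-2$. Row and column sums are linear maps. For the last claim, run Appendix C with $\nu$ proportional to $\mathbf 1a^T$, where $a\ne0$ sums to zero. This direction is normal to the lifted envelope and changes the column sums. ∎

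For full-dimensional $P$, the relaxation thus replaces $L-2-m$ by $L-1-m$, independently of $H$.

### 3.3 Recovery without a Certificate

**Proposition 5.** *Let $\widehat P_D$ be the convex hull of the points that lie in $\Lambda_d$ for at least $L$ unsaturated demonstrations $d\le D$. For every $m\ge1$, we have $\Pr(\widehat P_D=P)\ge1-Ce^{-cD}$.*

The proof is at the end of Appendix A. The estimator relies on exact incidences, in the spirit of algebraic subspace clustering (Vidal et al., 2005). It does not contradict Remark 1, because it cannot tell whether a rarely visited vertex is still missing.

## 4 Discussion and Conclusions

The speed of certification is governed by one integer, the gap $q$ between the dimension of the faces to be certified and the number of controls. For $q\ge0$, a single pass with one linear program per demonstration achieves the best possible polynomial order. Feedback is essential: for an interior envelope with $L=4$ and $m=2$, it improves the error from $D^{-1/2}$ to $D^{-2}$.

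Our results concern a single decision period and exactly optimal actions. Assumption A.2 requires $n\ge L-1+Lm$, which the ten-state example of Singh et al. (2018) does not meet. We have not determined the exact power of the logarithm when $q=1$ and $\kappa>0$. Rates for small state spaces, curved envelopes and noisy experts remain open.

## Appendix A The Law of a Demonstration

For a face $F$ of $P$, possibly $P$ itself, let $\operatorname{lin}F\subseteq V$ be its direction space and $F^\perp$ the orthogonal complement in $V$. Its normal cone $\mathcal N(F)$ spans $F^\perp$. Put
$$\lambda_F(M)=\min\{|M^Tw|:\ w\in\operatorname{lin}F,\ |w|=1\},$$
with $\lambda_F=1$ for a vertex. Note that $\lambda_F=0$ if $\dim F>m$.

An unsaturated demonstration has *type* $(v,y,M)$ if $v\in P\cap\Lambda$ maximizes $y$ over $P$. In that case $J^Tv=0$ and $\Lambda=v+(\operatorname{col}M)^\perp$, and the jet equals
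$$\iota(v,y,M):=\big(y,\ M-\mathbf 1v^TM\big).$$
If $F$ is the face exposed by $y$, the type lies in $Z_F=F\times\mathcal N(F)\times V^m$. Every $Z_F$ has dimension $n_0=k+km$, and the jet space has dimension $n_0+m$.

**Lemma 6 (Upper bounds on probabilities).**

*(a) A set of diameter at most $t\le1$ contains the jet of the demonstration with probability at most $Ct^{n_0}$. The probability that this happens with a saturated demonstration is at most $Ct^{n_0+1}$.*

*(b) For Borel $Y\subseteq Z_F$, the probability of having a type in $Y$ is at most $C\int_{Y\cap\{|y|,\|M\|\le C\}}\lambda_F(M)$.*

*Proof.* The jet is bounded and Lipschitz in $u$. The sets $U$ and $\partial U$ have $t$-nets of sizes $Ct^{-m}$ and $Ct^{1-m}$. By A.1, at each net point the jet lies within $Ct$ of the given set with probability at most $Ct^{n_0+m}$. This proves (a).

Consequently, the law of the jet is at most $C$ times $n_0$-dimensional Hausdorff measure. On bounded sets the singular values of $D\iota$ are bounded. Varying $v$ alone shows that the smallest is at most $C\lambda_F(M)$. The area formula gives (b). ∎

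**Lemma 7 (Lower bounds on probabilities).** *Let $(v^\circ,\theta^\circ,M^\circ)\in Z_F$ with $\lambda_F(M^\circ)>0$. There are a neighborhood $O$ of this point and $\alpha,c>0$ with the following property. For Borel $Y\subseteq O\cap Z_F$, with probability at least $c\operatorname{vol}(Y)$ the demonstration has a type $(v,\alpha\theta,\alpha M)$ with $(v,\theta,M)\in Y$.*

*Proof.* By A.2 there is a linear map $w(x)\in\mathbb R^{n-n_0-m}$ such that $(\Psi,w,u)$ are $C^1$ coordinates near $(x_0,u_0)$. Write $x=\chi(\Psi,w,u)$. For small $\alpha$, the map
$$\Phi(z,w,u)=\chi(\iota(z),w,u),\qquad z\in\operatorname{aff}F\times F^\perp\times V^m,$$
is defined near $\big((v^\circ,\alpha\theta^\circ,\alpha M^\circ),w(x_0),u_0\big)$ and takes values near $x_0$. Its source and target both have dimension $n$.

Consider a tangent vector at this point with $\dot x=0$. Then $\dot w=0$ and $\dot y=M\dot u$. Differentiating $J^Tv=0$ gives $\Gamma\dot u+M^T\dot v=0$, where $\Gamma=\sum_jv_j\nabla_u^2g_j\succ0$. Hence
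$$\dot u^T\Gamma\dot u=-\dot y^T\dot v=0,$$
since $\dot y\in F^\perp$ and $\dot v\in\operatorname{lin}F$. So $\dot u=0$ and $\dot y=0$. Then $\dot v=0$ because $\lambda_F(M)>0$, and $\dot M=0$ because $\dot x=\dot u=0$.

Thus $\Phi$ is a local diffeomorphism. It maps the product of the rescaled $Y$ with a fixed small box in $(w,u)$ onto a set of volume at least $c\operatorname{vol}(Y)$. At each such state, $(u,v)$ is a saddle point, so the demonstration has the required type. ∎

Rescaling $y$ or $M$ in a type does not change the cut, so we suppress $\alpha$ from now on.

*Proof of Proposition 5.* Fix a point $w$ that is not a vertex of $P$. The equation $M^T(w-v)=0$ defines a null subset of each $Z_F$. By Lemma 6(b), almost surely no unsaturated demonstration has $w\in\Lambda$.

Now intersect the flats of $L$ unsaturated demonstrations one at a time. Unless the current intersection is empty or a single vertex, it contains such a point $w$, so the next flat almost surely lowers its dimension. After $L=k+1$ steps it is empty or a vertex. Hence only vertices are reported. By Lemma 7, each vertex lies on the flat of an unsaturated demonstration with positive probability, and a Chernoff bound finishes the proof. ∎

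## Appendix B Proof of Theorem 2: Upper Bounds

Let $h_K$ denote the support function. For compact convex $K$ with $P\subseteq K\subseteq\Delta$, put $e_K=h_K-h_P$ on $V$. This function is nonnegative, $2$-Lipschitz, increasing in $K$, and sublinear on each normal cone of $P$. These cones are generated by $P^\perp$ and the outer unit facet normals of $P$, taken in $\operatorname{lin}P$. Therefore
$$d_H(K,P)\le C\max\{e_K(\theta):\ \theta\text{ a facet normal or a unit vector of }P^\perp\}.\tag{1}$$

### B.1 Two Lemmas

We will use the following observation.

(†) *Suppose that the columns of $M^\circ$ include a basis of $\operatorname{lin}F$ and a further vector $a\in F^\perp$. Then $\lambda_F(M^\circ)>0$, and for $M$ near $M^\circ$ the space $\operatorname{col}M\cap F^\perp$ contains a vector near $a$.*

Indeed, the $\operatorname{lin}F$ component of the further column can be cancelled by a small combination of the others.

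**Lemma 8 (Contraction on small faces).** *Let $\dim F<\min\{m,k\}$ and $a\in\operatorname{relint}\mathcal N(F)$. There is a closed ball $B\subset\mathcal N(F)$ of $F^\perp$, with center $a$ and radius $\rho>0$, such that $\mathcal E(K)=\max_Be_K$ has the following properties.*

*(a) The expected time until $\mathcal E(P_d)\le\epsilon$ is $O(\log(1/\epsilon))$.*

*(b) With probability at least $1-Ce^{-cD}$, we have $\mathcal E(P_D)\le Ce^{-cD}$ and $\mathcal E(P_D^*)=0$, and also $\mathcal E(P_D^0)=0$ if $m\ge k$.*

*Proof.* Take a simplex of $F^\perp$ with vertices $\theta_i\in\operatorname{relint}\mathcal N(F)$ and with $a$ in its interior. Choose $\rho$ so that, after the vertices are moved by at most $\rho$ within $F^\perp$, the simplex still contains $B$ and lies in $\mathcal N(F)$.

By Lemma 7 and (†), for each $i$ the following event has positive probability: the type $(v,\theta,M)$ lies in $Z_F$, $|\theta-\theta_i|\le\rho/4$, and some $a'\in\operatorname{col}M\cap F^\perp$ is within $\rho/4$ of $\theta_i-a/2$. On this event $\psi=2(\theta-a')$ lies in $B$, and every $w\in\Lambda\cap K$ satisfies
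$$\theta^T(w-v)=\tfrac12\psi^T(w-v)\le\tfrac12\mathcal E(K).$$
So the cut gives $e(\theta)\le\mathcal E(K)/2$. By convexity, one such cut for each $i$ halves $\mathcal E$.

A block of $L$ demonstrations contains all these events with probability bounded below. This gives the claims for $P_d$. Since $P_D^*$ is fixed by the cuts, one successful block forces $\mathcal E(P_D^*)=0$. If $m\ge k$, then $M$ almost surely has rank $k$ by Lemma 6(b). In that case $\Lambda=\{v\}$, and each of these cuts gives $e(\theta)=0$ even without feedback. ∎

Suppose now that $q\ge0$. Fix a face $F'$ of dimension $m-1$, together with $a,B,\rho,\mathcal E$ from Lemma 8. Call a demonstration of type $(v,\theta,M)$ *$s$-anchored* if

- $\theta\in\mathcal N(F')$,
- $\operatorname{dist}(v,F')\le s$, and
- some $a'\in\operatorname{col}M\cap F'^\perp$ satisfies $|a'-a|\le\rho/2$.

**Lemma 9 (Transfer).** *For an $s$-anchored demonstration and every $\psi\in\mathcal N(F')$,*
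$$e_{\mathrm{Cut}(K)}(\theta)\le e_K(\psi)+C\,|\theta-\psi|\,(s+\mathcal E(K)).$$

*Proof.* Let $p\in F'$ be nearest to $v$. Take $w\in\Lambda\cap K$, and let $\bar w$ be the projection of $w-p$ onto $F'^\perp$. Then $a'^T\bar w=a'^T(v-p)\ge-Cs$. If $\bar w\ne0$, the vector $a'+\frac\rho2\bar w/|\bar w|$ lies in $B$, so its product with $\bar w$ is at most $\mathcal E(K)$. Hence $|\bar w|\le C(s+\mathcal E(K))$. Finally,
$$\theta^Tw-h_P(\theta)=\psi^T(w-p)+(\theta-\psi)^T\bar w\le e_K(\psi)+|\theta-\psi|\,|\bar w|.\qquad∎$$

### B.2 Propagation to a Face of Dimension $r$

Let $G$ be a face of dimension $r$, and let $\Sigma$ be the set of unit vectors in $\mathcal N(G)$. If $P$ is full-dimensional, $G$ is a facet and $\Sigma$ is one point. Otherwise $G=P$ and $\Sigma$ is a sphere of dimension $\kappa$. Choose faces $F'\subset F\subseteq G$ of dimensions $m-1$ and $m$.

For $\omega\in\Sigma$ and $\delta,\xi,s\in[0,1]$, an *$(\omega,\delta,\xi,s)$-demonstration* is an $s$-anchored one whose direction, after rescaling, is
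$$\theta=\omega'+b,\qquad\omega'\in\Sigma,\quad|\omega'-\omega|\le\delta,\quad b\in\operatorname{lin}G,\quad|b|\le\xi.$$
With the convention $0^0=1$, its probability is at least
$$c\,\delta^\kappa s\,\xi^q\quad\text{if }s>0,\qquad\qquad c\,\delta^\kappa\xi^{q+1}\quad\text{if }s=0.\tag{2}$$

To prove (2), apply Lemma 7 to $F$ and to $F'$, respectively. Take $v^\circ\in F'$ and $\theta^\circ=\omega$, and let $M^\circ$ consist of a basis of $\operatorname{lin}F'$ and $a$. Since $a$ exposes $F'$, it is not constant on $F$, so $\lambda_F(M^\circ)>0$. Near $\omega$, the cones $\mathcal N(F)$ and $\mathcal N(F')$ are products of $G^\perp$ with cones in $\operatorname{lin}G$ of dimensions $q$ and $q+1$. The points of $F$ near $v^\circ$ and within $s$ of $F'$ have volume at least $cs$. Observation (†) supplies $a'$, and compactness of $\Sigma$ makes $c$ uniform.

Call $K$ *$(\xi,\eta)$-good* if every $\omega\in\Sigma$ admits $\psi\in\mathcal N(F')$ with $|\psi-\omega|\le2\xi$ and $e_K(\psi)\le\eta$. This implies $e_K\le\eta+4\xi$ on $\Sigma$.

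A *$(\xi,s)$-round* waits for one $(\omega,\delta/2,\xi,s)$-demonstration for each $\omega$ in a minimal $\delta/2$-net of $\Sigma$. We always take $\delta=0$ when $\kappa=0$. Other demonstrations only shrink the current set. By (2), the expected length of a round is at most $C\delta^{-2\kappa}/(s\xi^q)$ if $s>0$, and at most $C\delta^{-2\kappa}/\xi^{q+1}$ if $s=0$.

The vectors $\omega'$ collected in a round form a $\delta$-net of $\Sigma$. So each $\omega\in\Sigma$ is a nonnegative combination of them with total weight at most $(1-\delta^2/2)^{-1}\le1+\delta^2$. Take the same combination of the collected directions $\theta$. Lemma 9 and sublinearity then give two rules, where $\mathcal E$ is evaluated at the start of the round.

- **Start.** A $(\xi,0)$-round makes the set $(\xi,C\mathcal E)$-good. Here Lemma 9 is used with $\psi=0$.
- **Step.** If the set is $(\xi,\eta)$-good and $\xi'\le\xi$, a $(\xi',s)$-round makes it $\big(\xi',(1+\delta^2)(\eta+C\xi(s+\mathcal E))\big)$-good.

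Let $\epsilon=2^{-I}$. First wait until $\mathcal E\le\epsilon^2$, which takes expected time $O(I)$.

*Case $q=0$.* Take $\delta=1/3$ if $\kappa>0$. Run a $(\sqrt\epsilon,0)$-round and then a $(0,\sqrt\epsilon)$-round. The set becomes $(0,C\epsilon)$-good in expected time $O(\epsilon^{-1/2})$.

For $q\ge1$, run a $(1,0)$-round and then $(2^{-i},s_i)$-rounds for $i=1,\dots,I$, with $s_i\ge\epsilon^2$. The set becomes $(\epsilon,\eta)$-good with
$$\eta\le C(1+\delta^2)^I\epsilon^2+C\sum_{i=1}^I(1+\delta^2)^{I-i}\,2^{-i}s_i.$$

*Case $q\ge2$.* Take $s_i=2^{-3(I-i)/2}$, and $\delta=1/3$ if $\kappa>0$. Then $2^{-i}s_i=\epsilon2^{-(I-i)/2}$ and $1+\delta^2<\sqrt2$, so $\eta\le C\epsilon$. The expected time is at most
$$C\epsilon^{-q}\sum_i2^{-(I-i)(q-3/2)}=O(\epsilon^{-q}).$$

*Case $q=1$.* Take $s_i=2^{i-I}/I$, and $\delta=I^{-1/2}$ if $\kappa>0$. Then $2^{-i}s_i=\epsilon/I$ and $(1+\delta^2)^I\le e$, so $\eta\le C\epsilon$. The expected time is $O(I^{2+\kappa}/\epsilon)$.

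In each case we obtain $e\le C\epsilon$ on $\Sigma$.

### B.3 Completion

*Parts 1–3 for $P_D$.* If $P$ is full-dimensional, apply B.2 to each facet and use (1).

Otherwise B.2 handles $P^\perp$, and it remains to treat each facet $G'$ of $P$, with normal $n'$. Anchor at an $(m-1)$-face of $G'$. As in (2), with probability at least $c\epsilon^q$ a demonstration is $0$-anchored and has direction $\theta'+b$, where $\theta'\in G'^\perp$, $|\theta'-n'|\le1/2$ and $|b|\le\epsilon$. Lemma 9 with $\psi=0$ then gives $e(\theta')\le C\epsilon$. Write $\theta'=\mu n'+\omega$ with $\mu\ge1/2$ and $\omega\in P^\perp$. Sublinearity on $\mathcal N(G')$ yields
$$\mu\,e(n')\le e(\theta')+e(-\omega)\le C\epsilon.$$
The extra expected time is $O(I+\epsilon^{-q})$. Markov's inequality converts these expected times into the stated rates for $\varepsilon_D$, and hence bounds $\varepsilon_D^*$ as well.

*Part 2 for $P_D^*$, with $\kappa=0$.* Choose $2^{-I}$ of order $(\log D)/D$ and fix $\omega\in\Sigma$. Let $s_i$ be the least $s\le1$ for which the sample contains an $(\omega,0,2^{-i},s)$-demonstration, with $s_i=\infty$ if there is none. By (2), $\Pr(s_i>s)\le\exp(-cDs2^{-i})$ for $0<s\le1$. So $s_1,\dots,s_I$ are all finite with probability tending to one, and
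$$\mathbb E\big[2^{-i}\min\{s_i,1\}\big]\le C/D.$$

The set $P_D^*$ is fixed by all cuts, and $\mathcal E(P_D^*)=0$ with probability tending to one. We may therefore chain Lemma 9 through these demonstrations regardless of their order of arrival, starting from $\psi=0$. This gives
$$e_{P_D^*}(\omega)\le C\sum_{i=1}^I2^{-i}s_i+C2^{-I}=O_p((\log D)/D).$$
If $\dim P=L-2$, its facets are handled as above.

*Part 4.* Every face with a nonzero normal cone has dimension at most $r<\min\{m,k\}$. Apply Lemma 8 to each facet, with $a$ its normal, and also to $P$ with $a=0$ if $\dim P<k$. Conclude by (1).

*Part 5.* Let $G$ be a facet with normal $\nu$, and let $F'\subset G$ have dimension $m-1$. Apply Lemma 7 to $F'$, with $\theta^\circ=\nu$ and with $M^\circ$ consisting of a basis of $\operatorname{lin}F'$ and $\nu$. The condition $|\theta-\nu|\le\epsilon$ has volume at least $c\epsilon^{q+1}$. The condition that the last column of $M$ be within $\epsilon$ of the span of $\nu$ and the other columns has volume at least $c\epsilon^{k-m}=c\epsilon^{q+1}$.

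Together they imply $\operatorname{dist}(\theta,\operatorname{col}M)\le C\epsilon$, so $\theta^T(w-v)\le C\epsilon$ on $\Lambda\cap\Delta$. Thus $e(\nu)\le C\epsilon$ after expected time $O(\epsilon^{-2q-2})$, without feedback. ∎

## Appendix C Proof of Theorem 2: Lower Bounds

We build a low roof over one face and show that it survives.

### C.1 Roofs

Choose a face $G$ of dimension $r\ge m$, a unit vector $\nu\in\mathcal N(G)$ and a point $p\in\operatorname{relint}G$ such that $p+t\nu\in\Delta$ for some $t>0$. For full-dimensional $P$, any facet meeting $\operatorname{relint}\Delta$ will do. Otherwise, take a point of $\Delta\setminus\operatorname{aff}P$ close to a relative interior point of $P$, and project it onto $\operatorname{aff}P$.

For a facet $R$ of $G$, let $n_R\in\operatorname{lin}G$ be its outer unit normal. Let $\ell_R$ be the signed distance to $\operatorname{aff}R$ within $\operatorname{aff}G$, nonnegative on $G$. Put $\ell=\min_R\ell_R$ and $t_*=\max_G\ell>0$. For concave nondecreasing $f$ with $f(0)=0$ and slope at most $\sigma\le1$, define
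$$P_f=\operatorname{conv}\Big(P\cup\{w+z\nu:\ w\in G,\ 0\le z\le f(\ell(w))\}\Big).$$
For small $\sigma$, the added set lies in the pyramid $\operatorname{conv}(G\cup\{p+t\nu\})$, so $P_f\subseteq\Delta$. Also $d_H(P_f,P)\ge f(t_*)$.

Decompose $y=\mu\nu+b+\omega$, with $b\in\operatorname{lin}G$ and $\omega\perp\operatorname{lin}G+\mathbb R\nu$. Call the demonstration *close* if $|b|<\sigma\mu$. If it is not close, every roof point satisfies
$$y^T(w+z\nu)\le y^Tw+|b|\,\ell(w)\le h_P(y).$$
So $P_f$ explains such a demonstration, and its cut removes no point of $P_f$.

For small $\sigma$, a close demonstration exposes a face $F\subseteq G$ and has $|b|\le C\sigma$. Call it *regular* if it is unsaturated and $\dim F=m$. By Lemma 6(b), unsaturated close demonstrations with $\dim F=j$ have probability $O(\sigma^{r-j})$ if $j\le m$, and zero otherwise. For saturated ones, cover the bounded jets with $|b|\le C\sigma$ by $C\sigma^{r-n_0-m}$ sets of diameter $\sigma$ and use Lemma 6(a). We obtain
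$$\Pr(\text{close})\le C\sigma^q,\qquad\Pr(\text{close, not regular})\le C\sigma^{q+1}.\tag{3}$$

**Lemma 10 (Reach of a demonstration).** *Let $q\in\{0,1\}$. Each regular demonstration has a number $s\ge0$ with the following properties.*

*(a) For $0\le z\le t\le s$, the set $\Lambda$ contains a point $w+z\nu$ with $w\in G$ and $\ell(w)\ge t$. If $q=1$, one can take $\ell(w)=\ell_F(w)=t$.*

*(b) If $q=0$, then $\Pr(\text{regular},\ s\le t)\le Ct$. If $q=1$, write $b=\mu\xi n_F$ with $0<\xi<\sigma$. Then $\Pr(\text{regular},\ \xi\le\alpha,\ s\le t)\le C\alpha t$.*

*Proof.* Let $(v,y,M)$ be the type. Put $\varrho(v)=\min_{R\ne F}\ell_R(v)$ and $s=c_1\varrho(v)\lambda_F(M)$. Part (a) is trivial if $s=0$. Otherwise $M^T:\operatorname{lin}F\to\mathbb R^m$ is invertible.

Move $v$ by $z\nu$, and also by $-tn_F$ if $q=1$. A further move in $\operatorname{lin}F$ of length at most $Ct/\lambda_F(M)$ returns the point to $\Lambda$. Every $\ell_R$ with $R\ne F$ remains at least $\varrho(v)-Ct/\lambda_F(M)$, which is at least $t$ if $c_1$ is small. This proves (a).

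No $\ell_R$ with $R\ne F$ vanishes identically on $F$, so $\operatorname{vol}\{v\in F:\varrho(v)\le t'\}\le Ct'$. Hence
$$\lambda_F(M)\cdot\operatorname{vol}\{v\in F:\ s\le t\}\le Ct.$$
When $q=1$, the condition $\xi\le\alpha$ confines $y$ to a set of volume $O(\alpha)$. Lemma 6(b) gives (b). ∎

### C.2 Parts 1 and 3

Below, $\gamma>0$ is a small constant, and $C$ does not depend on it.

For $q\ge2$, take $\sigma=\gamma D^{-1/q}$ and $f(t)=\sigma t$. By (3), with probability at least $1-C\gamma^q$ no demonstration is close. Then $\varepsilon_D^*\ge\sigma t_*$.

For $q=0$, take $\sigma=\gamma/D$ and $f(t)=\sigma\min\{t,\sigma\}$. By (3) and Lemma 10(b), with probability at least $1-C\gamma$ every close demonstration is regular and has $s\ge\sigma$. Such a demonstration has $b=0$, so $y$ is maximized over $P_f$ on the flat top of the roof. By Lemma 10(a) with $t=\sigma$ and $z=\sigma^2$, its set $\Lambda$ meets that top. So $P_f$ explains the data, and $\varepsilon_D^*\ge\sigma^2$.

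### C.3 Part 2

Take $\sigma=D^{-2/3}$. By (3), with probability tending to one every close demonstration is regular, and we work on this event. For a regular demonstration and a roof point,
$$y^T(w+z\nu)=h_P(y)+\mu\,(z-\xi\ell_F(w)).\tag{4}$$

Let $I=\lfloor\log D/(4\log36)\rfloor$ and $t_j=36^{-j}t_*$. For $1\le j\le I$, call $[t_j,t_{j-1}]$ *block $j$*. Given $\eta\le(\log D)/D$, call a regular demonstration *useful for block $j$* if $s\le t_{j-1}$ and $\xi\le\eta/t_j$. For large $D$ we have $\eta/t_j<\sigma$ for all $j\le I$. Applying Lemma 10(b) with the two extreme blocks gives
$$\Pr(\text{useful for each of }l\text{ given blocks})\le C\eta\,36^{-l}.\tag{5}$$

*The best outer set.* Define $f(0)=0$ and
$$f'(t)=\min\big(\{\sigma\}\cup\{\xi_d:\ d\text{ regular},\ s_d\le t\}\big).$$
For each regular $d$, the function $f(t)-\xi_dt$ attains its maximum in $[0,s_d]$. By (4), the inequality $\ell\le\ell_F$ and Lemma 10(a), the set $\Lambda_d$ contains a maximizer of $y_d$ over $P_f$. Hence $P_f\subseteq P_D^*$.

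Take $\eta=\gamma/D$. The function $f$ gains at least $\eta$ on every block that has no useful demonstration. By (5) and Markov's inequality, at least half of the blocks are of this kind with probability at least $1-C\gamma$. Then $\varepsilon_D^*\ge\gamma I/(2D)$.

*One pass.* We maintain $P_{f_d}\subseteq P_d$, starting from $f_0(t)=\sigma t$. A demonstration that is not close leaves $f$ unchanged. For a regular one, put
$$\beta_d=\max_{0\le t\le s_d}\big(f_{d-1}(t)-\xi_dt\big),\qquad f_d(t)=\min\{f_{d-1}(t),\ \beta_d+\xi_dt\}.$$
By Lemma 10(a) and (4), the level of the cut is at least $h_P(y_d)+\mu_d\beta_d$. So $P_{f_d}$ survives it.

If $f_d(t)<f_{d-1}(t)$, then $t>s_d$, and concavity forces $\beta_d$ to be attained at $s_d$. In that case
$$f_d(t)=f_{d-1}(s_d)+\xi_d(t-s_d).$$
Tracing this identity backwards from $t_*$ gives
$$f_D(t_*)=\int_0^{t_*}\xi_{d(t)}\,dt,$$
where $(\xi_0,s_0)=(\sigma,0)$, $s_{d(t)}\le t$, and $d(t)$ is *nondecreasing* in $t$.

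Take $\eta=\gamma I/D$ and suppose that $f_D(t_*)<\eta I/2$. Then at least $I/2$ blocks contribute less than $\eta$ to the integral. Each of them has a useful demonstration $d(t)$, and these indices are monotone along the blocks. Group together consecutive selected blocks that share an index.

We now use a first-moment count, as in the classical bound for increasing subsequences (Hammersley, 1972). There are at most $3^I$ ways to select and group the blocks. With $N$ groups, there are at most $D^N/N!$ monotone choices of distinct indices. By (5) and independence, the probability that such a configuration exists is at most
$$3^I\,36^{-I/2}\max_N\frac{(C\eta D)^N}{N!}\le\Big(\frac{e^{C\gamma}}2\Big)^I.$$
This tends to zero for small $\gamma$. Hence $\varepsilon_D\ge\gamma I^2/(2D)$ with probability tending to one.

### C.4 Part 5

Take $f(t)=\sigma t$. The set $\Lambda$ contains $v+(\operatorname{col}M)^\perp$ for some worst-case $v\in P$, whether or not the demonstration is saturated. Since $P\subset\operatorname{relint}\Delta$, the cut without feedback has level at least $h_P(y)+c\operatorname{dist}(y,\operatorname{col}M)$. As $d_H(P_f,P)\le C\sigma$, it can remove a point of $P_f$ only if the demonstration is close and $\operatorname{dist}(\nu,\operatorname{col}M)\le C\sigma$.

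In that case $M$ lies in the set $X$ of bounded matrices with $\operatorname{dist}(M\zeta,\mathbb R\nu)\le C\sigma$ for some unit $\zeta\in\mathbb R^m$. For fixed $\zeta$, this is a neighborhood of a subspace of codimension $k-1$. Using a $\sigma$-net for $\zeta$, we cover $X$ by $C\sigma^{k-m-km}$ sets of diameter $\sigma$. In particular, $\operatorname{vol}X=O(\sigma^{q+1})$. There are three cases.

- *Unsaturated, with $\dim F<m$.* Lemma 6(b) gives probability $O(\sigma^{q+1}\cdot\sigma^{q+1})$.
- *Unsaturated, with $\dim F=m$.* Here $\lambda_F(M)$ is the least singular value of the square matrix obtained by projecting $M$ onto $\operatorname{lin}F$. Since $\nu\perp\operatorname{lin}F$, it is $O(\sigma)$ on $X$. Lemma 6(b) gives $O(\sigma^q\cdot\sigma^{q+1}\cdot\sigma)$.
- *Saturated.* Allow a factor $C\sigma^{-1}$ for $y$ and a factor $C\sigma^{-m}$ for $J-M$. The relevant jets are then covered by $C\sigma^{k-2m-km-1}$ sets of diameter $\sigma$. Lemma 6(a) gives $O(\sigma^{2(k-m)})$.

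Each bound is $O(\sigma^{2q+2})$. With $\sigma=\gamma D^{-1/(2q+2)}$, the set $P_f$ therefore survives all $D$ cuts with probability at least $1-C\gamma^{2q+2}$. Then $\varepsilon_D^0\ge\sigma t_*$, which completes the proof of Theorem 2. ∎
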